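# Randomized rounding beyond the submodular barrier for rank-optimal experimental design

Claude

*Autonomous unpublished manuscript*

**Abstract.** An experimenter may conduct $n$ out of $s$ multiresponse experiments, given by rational observation matrices, and wants the observable subspace to have the largest dimension. Bouhtou, Gaubert and Sagnol showed that rounding the $D$-optimal design achieves a fraction $\rho=n/s$ of the optimum, and submodular maximization achieves $1-(1-\rho)^{1/\rho}$. Filmus, Schwartz and Smal found an explicit factor $\beta(\rho)\ge 1-(1-\rho)^{1/\rho}$ which cannot be improved by a constant, for general nondecreasing submodular functions, with polynomially many evaluations. We show that the rank escapes this barrier. For all $1\le n<s$, a randomized polynomial-time algorithm achieves the expected factor $\beta(\rho)+(\rho(1-\rho))^C$, where $C$ is a large absolute constant. The information matrices may have any rank and need not commute.

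**Keywords:** Optimal design of experiments, rank optimization, randomized rounding, subspace arrangements, polynomial-time approximability.

## 1 Introduction and statement of the problem

When too few experiments can be conducted to identify all the parameters of a linear model, a natural goal is to identify as many linear combinations of them as possible. We refer to Pukelsheim [15] for the statistical background.

Experiment $i\in[s]:=\{1,\dots,s\}$ provides a noisy observation of $A_i\boldsymbol\theta$, where $\boldsymbol\theta\in\mathbb R^m$ is unknown and $A_i$ is a rational matrix. Let $V_i$ be the range of $M_i=A_i^TA_i$, and let $V_S=\sum_{i\in S}V_i$. The linear forms that can be estimated from the experiments in $S$ are those in $V_S$. The *rank optimization problem* is therefore

$$\max_{S\subseteq[s],\ |S|\le n}\ \varphi_0(S):=\operatorname{rank}\Big(\sum_{i\in S}M_i\Big)=\dim V_S. \tag{$P_0$}$$

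We fix an optimal set $O$ and put $r=\varphi_0(O)$. We assume $r\ge1$ and $1\le n<s$, and set $\rho=n/s$. An algorithm has *factor* $\alpha$ if it returns a feasible random set of expected rank at least $\alpha r$.

Bouhtou, Gaubert and Sagnol [2, Theorem 3.6] obtained the factor $\rho$ by rounding the continuous $D$-optimal design; see also [16]. They observed that their roundings cannot guarantee more than $n/(s-1)$. Since $\varphi_0$ is submodular, the greedy algorithm gives $1-1/e$ [14]. The best earlier guarantee in terms of $\rho$ that we know of is $1-(1-\rho)^{1/\rho}$, by the measured continuous greedy algorithm ([7], [8, Theorem 1.3]).

The closest work is that of Filmus, Schwartz and Smal [8]. They defined a factor $\beta(\rho)$ and proved that it is a barrier for general submodular functions. They attained it for maximum coverage, which corresponds to diagonal matrices $M_i$. For coverage with $\rho=1/2$, they also obtained $0.7533>\beta(1/2)$ by semidefinite programming. Their analysis treats one coordinate of $\mathbb R^m$ at a time, and this is not possible for general subspaces.

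We prove in Theorem 5.2 that $(P_0)$ admits the factor

$$\beta(\rho)+\big(\rho(1-\rho)\big)^C$$

for an absolute constant $C$. The first term already exceeds $1-(1-\rho)^{1/\rho}$ whenever $1/\rho$ is not an integer. The second is very small, but it takes the guarantee past the barrier for every $\rho$.

| $\rho$, the factor of [2] | $1/3$ | $2/5$ | $1/2$ | $2/3$ | $3/4$ | $9/10$ |
|---|---|---|---|---|---|---|
| $1-(1-\rho)^{1/\rho}$ | .7037 | .7211 | .7500 | .8075 | .8425 | .9226 |
| $\beta(\rho)$, exceeded here | .7037 | .7249 | .7500 | .8284 | .8660 | .9375 |

Section 2 recalls the barrier. Section 3 replaces the $D$-optimal design by another continuous relaxation. Section 4 shows that rounding this relaxation gives $\beta(\rho)$, and describes the cases of near equality. Section 5 improves on those cases.

We denote vectors by bold letters and the orthogonal projector onto $W$ by $\Pi(W)$. We set
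$$d_i(W)=\dim(W+V_i)-\dim W,\qquad d_i=\dim V_i .$$
Let $\kappa=1/(\rho(1-\rho))$, so that $4\le\kappa\le2s$. We write $u\lesssim v$ when $u\le\kappa^{C_0}v$ for an absolute constant $C_0$, and $\mathcal O^*(v)$ for a term whose absolute value is $\lesssim v$.

## 2 Submodularity and the barrier $\beta(\rho)$

Let $\mathcal P=\{\mathbf x\in[0,1]^s:\sum_ix_i\le n\}$. Let $F_0(\mathbf x)$ be the expected rank of a set containing each $i$ independently with probability $x_i$. We use two known results.

**Lemma 2.1 (Pipage rounding [1,3]).** *Given $\mathbf x\in\mathcal P$, one can sample in polynomial time a set $S$ with $|S|\le n$ and $\mathbb E\varphi_0(S)\ge F_0(\mathbf x)$. In particular, $F_0(\mathbf x)\le r$.*

**Lemma 2.2 (Feige, Mirrokni and Vondrák [6]).** *Let $f$ be submodular and let $S_1,S_2$ be disjoint. If $J$ contains each element of $S_1\cup S_2$ independently with probability $t$, then*
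$$\mathbb Ef(J)\ge(1-t)^2f(\emptyset)+t(1-t)\big(f(S_1)+f(S_2)\big)+t^2f(S_1\cup S_2).$$

Following [8], we shall mix a continuous design with the uniform one before rounding it. Let $k=\lfloor1/\rho\rfloor$ and $\Gamma=\{\frac1k,\frac1{k+1}\}$. For $a,x\in[0,1]$, put
$$\pi(x)=(1-a)\rho+ax,\qquad q(x)=1-\pi(x).$$
Applied coordinatewise, $\pi$ maps $\mathcal P$ into itself.

The difference $q(\frac1k)^k-q(\frac1{k+1})^{k+1}$ is a decreasing, $1$-Lipschitz function of $a$. At $a=0$ it equals $\rho(1-\rho)^k\ge1/(e\kappa)$. At $a=1$ it is at most $-1/(8(k+1)^2)$. The last bound is clear for $k=1$, and otherwise follows because $(1-1/t)^t$ has derivative at least $1/(8t^2)$ for $t\ge2$.

**Definition 2.3.** From now on, $a$ is the unique zero of this difference, and
$$\sigma=q(\tfrac1k)^k=q(\tfrac1{k+1})^{k+1},\qquad \beta=\beta(\rho)=1-\sigma,\qquad\lambda=-\log\sigma,\qquad y=-\log q .$$

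We have $\pi(0)=(1-a)\rho$, $q(1)=(1-a)(1-\rho)$ and $(1-\rho)^{k+1}\le\sigma\le(1-\rho)^k$. The estimates above therefore give
$$a,\ \pi(0),\ q(1),\ \sigma\ \gtrsim1,\qquad\sigma\le\tfrac12. \tag{1}$$
If $1/\rho$ is an integer, then $\beta=1-(1-\rho)^{1/\rho}$. If $\rho\ge1/2$, then $\beta=1-(1-\rho)/(\sqrt\rho+\sqrt{1-\rho})^2$.

The following result, based on the symmetry gap method [18], serves only for comparison.

**Theorem 2.4 ([8, Theorem 1.4]).** *Fix a rational $\rho$ and $\epsilon>0$. Maximizing a nondecreasing submodular function over the subsets of $[s]$ of size $\rho s$, within a factor $(1+\epsilon)\beta(\rho)$, requires exponentially many evaluations, even with randomization.*

We shall need an auxiliary function. Let $\psi(0)=1$, and
$$\psi(t)=\max_{j\in\mathbb N,\ j\ge1}q(t/j)^j\quad(0<t\le1),\qquad\psi(t)=\psi(1)\quad(t>1).$$

**Lemma 2.5.** *The function $\psi$ is convex and nonincreasing on $[0,\infty)$, and*
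$$1-\psi(t)\ge\beta\min(t,1)+\pi(0)(1-t)_+\qquad(t>0). \tag{2}$$
*For $0<x\le1$ and $t\ge x$, the slack $h(t,x):=\psi(t)-q(x)\psi(t-x)$ is nonnegative, and*
$$\operatorname{dist}(x,\Gamma)^2\lesssim h(t,x)+(1-t)_+ . \tag{3}$$

**Proof.** Since $y''\ge a^2$, the function $y(x)-\lambda x-\frac{a^2}2(x-\frac1k)(x-\frac1{k+1})$ is convex. It vanishes on $\Gamma$, so it is nonnegative at every $1/j$. Thus
$$j\,y(1/j)\ge\lambda+\tfrac{a^2}2\operatorname{dist}(1/j,\Gamma)^2. \tag{4}$$
In particular $\psi(1)=\sigma$. Each $q(t/j)^j$ is convex and decreasing in $t$, and $\psi(0^+)=1-\pi(0)$. This gives the first assertion and (2).

Let $t\le1$. Then $q(x)\psi(t-x)=\prod_{l=1}^jq(x_l)$ for some nonnegative numbers $x_l$ with $x_1=x$ and $\sum_l x_l=t$. The inequality of arithmetic and geometric means gives $h(t,x)\ge0$. Expanding $y$ at $1/j$, and using (4) and $y'\le1/q(1)$, we get
$$\sum_ly(x_l)-\lambda\ \ge\ \tfrac{a^2}2\Big(\operatorname{dist}(\tfrac1j,\Gamma)^2+(x-\tfrac1j)^2\Big)-\frac{1-t}{q(1)}\ \ge\ \tfrac{a^2}4\operatorname{dist}(x,\Gamma)^2-\frac{1-t}{q(1)}=:z .$$
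As $z\le1$ and $\psi(t)\ge\sigma$, we obtain $h(t,x)\ge\max\{0,\sigma(1-e^{-z})\}\ge\sigma z/2$. This is (3). For $t>1$, use $h(t,x)\ge h(1,x)$. $\square$

## 3 A continuous relaxation of the rank

For $\mathbf x\in[0,1]^s$, define
$$R(\mathbf x)=\min_W\Big(\dim W+\sum_ix_id_i(W)\Big),$$
where $W$ ranges over all subspaces of $\mathbb R^m$. This function is concave, and $R(\mathbf 1_S)=\varphi_0(S)$. It is a subspace version of the extension $f^*$ in [3]. It is also related to Brascamp–Lieb polytopes and fractional subspace packing [10,11,13]. Lower bounds on $R$ are certified by matrices of the following kind.

**Definition 3.1.** A family $(Q_i)_{i\in[s]}$ is *admissible* if $0\preceq Q_i\preceq I$ and there is an invertible matrix $g$ such that $\operatorname{range}Q_i\subseteq gV_i$ for all $i$.

Replacing every $V_i$ by $gV_i$ changes none of $\varphi_0,F_0,R$. When analysing a given admissible family, we may therefore take $g=I$.

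For $K=I-\Pi(W)$, the matrix $KQ_iK\preceq I$ has its range in $KV_i$. Hence
$$\Pi(W+V_i)-\Pi(W)=\Pi(KV_i)\succeq KQ_iK,\qquad d_i(W)\ge\operatorname{tr}(KQ_i). \tag{5}$$
It follows that $R(\mathbf x)\ge\sum_i x_i\operatorname{tr}Q_i$ whenever $\sum_ix_iQ_i\preceq I$.

We solve the relaxation by repeated changes of coordinates, in the spirit of Forster's transform [9] and of operator scaling [11].

**Lemma 3.2.** *Let $\mathcal P'\subseteq\mathcal P$ be a nonempty polytope given by rational inequalities, and let $0<\delta<1$. In time polynomial in the input size and $1/\delta$, one can find $\mathbf x\in\mathcal P'$ and an admissible family with $\sum_ix_iQ_i\preceq I$, such that*
$$R(\mathbf x)\ge\sum_ix_i\operatorname{tr}Q_i\ge(1-\delta)r\qquad\text{if }\mathbf 1_O\in\mathcal P'.$$

**Proof.** Start with $g=I$. At each iteration, let $P_i=\Pi(gV_i)$, and consider the bi-affine function
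$$\mathcal L(\mathbf x,H)=\operatorname{tr}(I-H)+\sum_ix_i\operatorname{tr}(HP_i),\qquad\mathbf x\in\mathcal P',\quad0\preceq H\preceq I.$$
Its minimum over $H$ is $c(\mathbf x)=\operatorname{tr}\min(\sum_ix_iP_i,I)$, where the minimum acts on the eigenvalues. Compute a rational approximate saddle point $(\mathbf x,H)$ with $\max_{\mathbf z\in\mathcal P'}\mathcal L(\mathbf z,H)\le c(\mathbf x)+\delta/4$. Then replace $g$ by $(I+\gamma H)g$, where $\gamma=\delta/8$.

Suppose that $\mathbf 1_O\in\mathcal P'$. Choose a basis $B=[B_i]_{i\in O}$ of $V_O$, where $B_i$ consists of columns of $M_i$. The potential
$$\Lambda(g)=\log\det(B^Tg^TgB)-\sum_{i\in O}\log\det(B_i^Tg^TgB_i)$$
is nonpositive by Fischer's inequality. Moreover, $-\Lambda(I)$ is bounded by a polynomial in the input size.

Let $Z$ have $\ell$ independent columns, and let $\Pi$ project onto their span. Replacing $Z$ by $(I+\gamma H)Z$ increases $\log\det(Z^TZ)$ by $2\gamma\operatorname{tr}(\Pi H)$, plus an error in $[-5\gamma^2\ell,\gamma^2\ell]$. So one iteration increases $\Lambda$ by at least
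$$2\gamma\Big(\operatorname{tr}\big(H\,\Pi(gV_O)\big)-\sum_{i\in O}\operatorname{tr}(HP_i)\Big)-6\gamma^2r\ \ge\ 2\gamma\big(r-\mathcal L(\mathbf 1_O,H)\big)-6\gamma^2r .$$
If $c(\mathbf x)<(1-\delta)r$, this is at least $3\delta^2/32$. Thus one of polynomially many iterations has $c(\mathbf x)\ge(1-\delta)r$.

We keep the iteration with the largest $c(\mathbf x)$ and set $Q_i=DP_iD$, where $D=\max(\sum_ix_iP_i,I)^{-1/2}$. The entries of each $H$ can be rounded to $\mathcal O(\log(ms/\delta))$ bits, so the size of $g$ stays polynomial. $\square$

## 4 Approximation factor for the randomized rounding

For a coverage function, the factor $\beta$ is obtained by looking at the total weight that covers each coordinate. We first construct a substitute for these weights.

Consider subspaces $(V_i)_{i\in U}$ with weights $0<x_i\le1$. For $t>0$, let
$$E_t(W)=t\dim W+\sum_{i\in U}x_id_i(W),\qquad R_t=\min_WE_t(W).$$
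On the lattice of subspaces, $\dim W$ is modular and $d_i(W)=d_i-\dim(V_i\cap W)$ is submodular. So $E_t$ is submodular and has a smallest minimizer $W_t$.

We use the following comparison principle [17]. *If $E,E'$ are submodular and $E'-E$ is nondecreasing, then their smallest minimizers satisfy $W'\subseteq W$.* Indeed,
$$E(W\cap W')\le E(W)+E(W')-E(W+W')\le E(W'),$$
and hence $E'(W\cap W')\le E'(W')$.

In particular, the $W_t$ form a decreasing chain, known as the Harder–Narasimhan filtration. Define two finitely supported measures on $(0,\infty)$ by its jumps:
$$\nu(\{t\})=\dim W_{t^-}-\dim W_{t^+},\qquad\mu_i(\{t\})=d_i(W_{t^+})-d_i(W_{t^-}).$$
For large $t$ we have $W_t=0$. For $t<x_i$ we have $V_i\subseteq W_t$, since otherwise adding $V_i$ would decrease $E_t$. Thus $\mu_i$ has mass $d_i$ and is supported on $[x_i,\infty)$, and $\nu$ has mass at least $\dim V_U$.

The derivative of $R_t$ is $\dim W_t$ almost everywhere, and both $W_{t^-}$ and $W_{t^+}$ minimize $E_t$. These two facts give
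$$R_t=\int\min(t,u)\,d\nu(u),\qquad\sum_{i\in U}x_i\,d\mu_i(u)=u\,d\nu(u). \tag{6}$$

The next lemma controls the effect of selecting or rejecting one experiment. Let $\nu^{\setminus i}$ be the measure of the family with $V_i$ removed. Let $\nu^{/i}$ be that of the remaining subspaces taken modulo $V_i$.

**Lemma 4.1.** *If $f$ is concave and nondecreasing on $[0,\infty)$ and $f(0)=0$, then*
$$\int f\,d\nu^{/i}\ge\int f\,d\nu-\int f\,d\mu_i,\qquad\int f\,d\nu^{\setminus i}\ge\int f\,d\nu-\int\big(f(u)-f(u-x_i)\big)\,d\mu_i(u).$$

**Proof.** On a finite set, $f$ agrees with a nonnegative combination of functions $\min(t,\cdot)$. So it suffices to treat $f=\min(t,\cdot)$.

Write $R_t(z)$ and $W_t(z)$ for the objects obtained by replacing the weight $x_i$ with $z\ge0$. Then $\partial_zR_t(z)=d_i(W_t(z))$ almost everywhere. Also $R_t(0)=\int f\,d\nu^{\setminus i}$, and $R_t(z)=td_i+\int f\,d\nu^{/i}$ for $z>t$.

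Increasing both $t$ and $z$ by $b>0$ adds the nondecreasing function $b\dim(W+V_i)$ to $E_t$. The comparison principle gives $W_{t+b}(z+b)\subseteq W_t(z)$. Consequently,
$$R_t(x_i+t)-R_t\ge\int_0^td_i(W_{t-b})\,db=\int(t-u)_+\,d\mu_i(u)=td_i-\int f\,d\mu_i,$$
$$R_t-R_t(0)\le\int_0^{x_i}d_i(W_{t+b})\,db=\int\big(f(u)-f(u-x_i)\big)\,d\mu_i(u).\qquad\square$$

We can now show that the factor $\beta$ holds for arbitrary subspaces, and that it can be nearly tight only if the relevant weights lie close to $\Gamma$.

**Proposition 4.2.** *For every $\mathbf x\in\mathcal P$, the excess $\Delta(\mathbf x):=F_0(\pi(\mathbf x))-\beta R(\mathbf x)$ is nonnegative. Moreover:*

(i) *$\varphi_0(\operatorname{supp}\mathbf x)-R(\mathbf x)\lesssim\Delta(\mathbf x)$;*

(ii) *every admissible family with $\sum_ix_iQ_i\preceq I$ satisfies*
$$\sum_ix_i\operatorname{dist}(x_i,\Gamma)^2\operatorname{tr}Q_i\lesssim\sqrt{r\,\Delta(\mathbf x)} .$$

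**Proof.** Give each $i\in\operatorname{supp}\mathbf x$ an independent exponential clock of rate $1$. When it rings, select $i$ with probability $\pi(x_i)$, and reject it otherwise. At time $\theta$, let $L$ be the selected set and $U$ the undecided set. Let $\nu,\mu_i$ be the measures of $(V_i)_{i\in U}$ modulo $V_L$, and put
$$\Phi_\theta=\dim V_L+\int(1-\psi)\,d\nu,\qquad T_\theta=\dim V_L+\int\min(u,1)\,d\nu(u).$$
By Lemma 4.1, deciding $i$ increases $\Phi$ in expectation by at least
$$\int\Big(\pi(x_i)\psi(u)-q(x_i)\big(\psi(u-x_i)-\psi(u)\big)\Big)d\mu_i(u)=\int h(u,x_i)\,d\mu_i(u).$$
Lemma 2.5 then gives
$$\frac d{d\theta}\mathbb E\Phi_\theta\ge\mathbb E\sum_{i\in U}\int h(u,x_i)\,d\mu_i(u)\ge0. \tag{7}$$
By (2), $\Phi_0\ge\beta R(\mathbf x)$. Since $\mathbb E\Phi_\infty\le F_0(\pi(\mathbf x))$, we get $\Delta:=\Delta(\mathbf x)\ge0$. Lemma 2.1 also gives $R(\mathbf x)\le2r$ and $\Delta\le r$.

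Next apply Lemma 4.1 to $\min(\cdot,1)$. A selection does not decrease $T$. Rejecting $i$ decreases it by at most $\int\frac{x_i}u\min(u,1)\,d\mu_i(u)$, and by (6) these bounds sum to at most $T$. Hence $\mathbb ET_\theta\ge e^{-\theta}R(\mathbf x)$.

By (2), $\Phi_\theta\ge\beta T_\theta+\sigma\dim V_L+\pi(0)\int(1-u)_+d\nu$. Since $\mathbb E\Phi_\theta\le\beta R(\mathbf x)+\Delta$, we deduce
$$\mathbb E\Big[\dim V_L+\int(1-u)_+\,d\nu(u)\Big]\lesssim\Delta+\theta r. \tag{8}$$
At $\theta=0$, the integral is the mass of $\nu$ minus $R(\mathbf x)$. This proves (i).

Put $e_i=x_i\operatorname{dist}(x_i,\Gamma)^2$. By (5), (3) and (6),
$$\sum_{i\in U}e_i\operatorname{tr}Q_i-\dim V_L\le\sum_{i\in U}e_id_i(V_L)\lesssim\sum_{i\in U}\int h(u,x_i)\,d\mu_i(u)+\int(1-u)_+\,d\nu(u).$$
Take expectations and use (7) and (8):
$$e^{-\theta}\sum_ie_i\operatorname{tr}Q_i\lesssim\frac d{d\theta}\mathbb E\Phi_\theta+\Delta+\theta r.$$
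Averaging over $\theta\in[0,\gamma]$, with $0<\gamma\le1$, gives $\sum_ie_i\operatorname{tr}Q_i\lesssim\Delta/\gamma+\gamma r$. Optimizing over $\gamma$ proves (ii). $\square$

## 5 Going beyond the barrier

By Proposition 4.2, it suffices to find a nearly optimal point of the relaxation whose weights avoid $\Gamma$. Starting from a solution $\mathbf x$, we look for a direction $\mathbf u$ such that $\sum_iu_iQ_i$ is small. The natural witness is $\mathbf u=\mathbf 1_O-\mathbf x$.

The difficulty is that the rank ignores angles. The subspaces indexed by $O$ could be independent and yet almost parallel. The next proposition excludes this when the rounding bound is nearly tight: overlaps between the $Q_i$ then force exact linear dependencies.

Its proof starts with the Poisson process of [3]. It then uses intersections of subspaces, a device familiar from linear rank inequalities [12] and unavailable for general submodular functions.

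**Proposition 5.1.** *Let $\mathbf x\in\mathcal P$ and $w_i=y(x_i)/\lambda$. Let $(Q_i)$ be admissible, with $Y:=\sum_iw_iQ_i\preceq I$. Put $\Delta'=F_0(\pi(\mathbf x))-\beta\operatorname{tr}Y$. Then, for all $S\subseteq[s]$ and $0<\tau\le1/4$,*
$$\varphi_0(S)-\sum_{i\in S}\operatorname{tr}Q_i+\tau^2\sum_{\substack{i,j\in S\\ i\ne j}}w_iw_j\operatorname{tr}(Q_iQ_j)\ \lesssim\ \omega:=\tau^3\operatorname{tr}Y+\frac{\Delta'}{\tau^3}. \tag{9}$$

**Proof.** By (1), we have $1\lesssim w_i\lesssim1$, $e^\lambda\lesssim1$ and $\lambda>1/2$. Write $Y_T=\sum_{i\in T}w_iQ_i$.

Let $\mathcal A_t$ be the multiset of arrivals up to time $t$ of independent Poisson processes with rates $w_i$. Sums over a multiset count multiplicities, and $\mathcal A_t\cap T$ consists of the arrivals with index in $T$. Define the defect
$$\mathcal D(W)=\sum_iw_i\Big(d_i(W)-\operatorname{tr}\big((I-\Pi(W))Q_i\big)\Big).$$
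Each of its terms is nonnegative by (5).

*Step 1: reduction to small defects.* The function $N(t)=\mathbb E\dim V_{\mathcal A_t}$ satisfies $N(\lambda)=F_0(\pi(\mathbf x))$ and $N'(t)=\sum_iw_i\mathbb Ed_i(V_{\mathcal A_t})$. Therefore
$$\operatorname{tr}Y-N(t)\le N'(t)-\mathbb E\mathcal D(V_{\mathcal A_t})\le\operatorname{tr}Y .$$
Integrating the left inequality against $e^t$ gives $\int_0^\lambda\mathbb E\mathcal D(V_{\mathcal A_t})\,dt\le e^\lambda\Delta'$. The right one then gives $N(t)\le t\operatorname{tr}Y+e^\lambda\Delta'$ for $t\le\lambda$.

Run an independent copy of the process up to a uniform time in $[0,\tau^3]$, and let $W_0$ be the span obtained. The nonnegative quantity
$$\dim W_0+\sum_{t\in\{0,\tau/2,\tau\}}\mathbb E_{\mathcal A}\mathcal D(W_0+V_{\mathcal A_t})+\int_0^\tau\mathbb E_{\mathcal A}\mathcal D(W_0+V_{\mathcal A_t})\,dt$$
has expectation $\lesssim\omega$. Fix a realization of $W_0$ for which it is $\lesssim\omega$.

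With $K=I-\Pi(W_0)$, replace $V_i$ by $KV_i$ and $Q_i$ by $KQ_iK$. The double sum in (9) equals $\|Y_S\|_F^2-\sum_{i\in S}w_i^2\|Q_i\|_F^2$. The replacement decreases $\varphi_0(S)$ by at most $\dim W_0$, and $\|Y_S\|_F^2$ by at most $2\dim W_0$. It increases neither $\operatorname{tr}Q_i$ nor $\|Q_i\|_F$. So it suffices to prove (9) for the new family, with the same number $\omega$. For this family,
$$\mathcal D(0),\quad\mathbb E\mathcal D(V_{\mathcal A_{\tau/2}}),\quad\mathbb E\mathcal D(V_{\mathcal A_\tau}),\quad\int_0^\tau\mathbb E\mathcal D(V_{\mathcal A_t})\,dt\ \lesssim\ \omega. \tag{10}$$

*Step 2: expected projectors.* Let $t\le\tau$ and $Q=\sum_{i\in\mathcal A_t\cap T}Q_i$. Then $\Pi(V_{\mathcal A_t\cap T})\succeq2Q-Q^2$, while $\mathbb EQ=tY_T$ and $\mathbb EQ^2\preceq tY_T+t^2Y_T^2$. Hence
$$\mathbb E\,\Pi(V_{\mathcal A_t\cap T})=tY_T-t^2Y_T^2+H_{t,T},\qquad0\preceq H_{t,T}\preceq2I. \tag{11}$$
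The left side has trace at most $t\sum_{i\in T}w_id_i$. So $\operatorname{tr}H_{t,T}\le\tau\mathcal D(0)+\tau^2\operatorname{tr}Y$, and $\tau\operatorname{tr}H_{t,T}\lesssim\omega$.

Put $K_t=I-\Pi(V_{\mathcal A_t})$. By (5), the derivative of $\mathbb E\,\Pi(V_{\mathcal A_t})$ is the sum of $\mathbb E[K_tYK_t]\preceq I$ and a positive semidefinite matrix of trace $\mathbb E\mathcal D(V_{\mathcal A_t})$. Thus
$$\mathbb E\,\Pi(V_{\mathcal A_\tau})\preceq\tau I+\Xi,\qquad\Xi\succeq0,\quad\operatorname{tr}\Xi\lesssim\omega. \tag{12}$$

*Step 3: intersections.* Let $\mathcal A=\mathcal A_\tau$, and let $\mathcal B$ be an independent copy of $\mathcal A_t$, where $t\in\{\tau/2,\tau\}$. We prove three estimates.

First, $\dim(W\cap W')\le\operatorname{tr}(\Pi(W)\Pi(W'))$ for any two subspaces. By independence, (11) and (12),
$$\begin{aligned}\mathbb E\dim(V_{\mathcal A\cap T}\cap V_{\mathcal B\cap T'})&\le t\operatorname{tr}\big((\tau Y_T+H_{\tau,T})Y_{T'}\big)+\operatorname{tr}\big((\tau I+\Xi)H_{t,T'}\big)\\&\le\tau t\operatorname{tr}(Y_TY_{T'})+\mathcal O^*(\omega).\end{aligned} \tag{13}$$

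Second, $\dim(V_i\cap V_{\mathcal B})=d_i-d_i(V_{\mathcal B})$ and $d_i\ge\operatorname{tr}Q_i$. By (10) and (11),
$$\mathbb E\sum_{i\in\mathcal A\cap T}\dim(V_i\cap V_{\mathcal B})\ge\tau\,\mathbb E\big[\operatorname{tr}(\Pi(V_{\mathcal B})Y_T)-\mathcal D(V_{\mathcal B})\big]\ge\tau t\operatorname{tr}(YY_T)-\mathcal O^*(\omega). \tag{14}$$

Third, the subspaces $V_i\cap V_{\mathcal B}$, $i\in\mathcal A$, are almost independent. For any subfamily, the sum of the dimensions exceeds the dimension of the sum by at most
$$\chi(\mathcal A,\mathcal B):=\sum_{i\in\mathcal A}\dim(V_i\cap V_{\mathcal B}\cap V_{\mathcal A-i}),$$
where $\mathcal A-i$ is $\mathcal A$ with that one arrival removed. By (5), every subspace $W$ satisfies $\sum_iw_i\dim(V_i\cap W)\le\mathcal D(0)+\dim W$. We use the Poisson identity $\mathbb E\sum_{i\in\mathcal A}f(i,\mathcal A-i)=\tau\sum_iw_i\mathbb Ef(i,\mathcal A)$, and then (13), to obtain
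$$\mathbb E\chi(\mathcal A,\mathcal B)\le\tau\big(\mathcal D(0)+\mathbb E\dim(V_{\mathcal A}\cap V_{\mathcal B})\big)\lesssim\omega. \tag{15}$$

*Step 4: restriction to $S$.* Now let $\mathcal A,\mathcal B$ be independent copies of $\mathcal A_\tau$. Let $\mathcal J$ keep each arrival of $\mathcal B$ with probability $1/2$. Then $\mathcal J$ is a copy of $\mathcal A_{\tau/2}$ independent of $\mathcal A$. For $\mathcal C\subseteq\mathcal B$, define
$$f(\mathcal C)=\dim\Big(V_{\mathcal A\cap S}+\sum_{j\in\mathcal C}(V_j\cap V_{\mathcal A})\Big)-\dim V_{\mathcal A\cap S},\qquad z(\mathcal C)=\dim(V_{\mathcal A\cap S}\cap V_{\mathcal C}).$$
The function $f$ is submodular. Since $\sum_{j\in\mathcal C}(V_j\cap V_{\mathcal A})\subseteq V_{\mathcal C}\cap V_{\mathcal A}$, we have
$$\sum_{j\in\mathcal C}\dim(V_j\cap V_{\mathcal A})-\chi(\mathcal B,\mathcal A)-z(\mathcal C)\ \le\ f(\mathcal C)\ \le\ \dim(V_{\mathcal C}\cap V_{\mathcal A})-z(\mathcal C).$$
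Lemma 2.2 gives $4\,\mathbb E_{\mathcal J}f(\mathcal J)\ge f(\mathcal B\cap S)+f(\mathcal B\setminus S)+f(\mathcal B)$. Substituting the two bounds on $f$ yields
$$\begin{aligned}\mathbb Ez(\mathcal B\cap S)\ge{}&\mathbb E\Big[2\sum_{j\in\mathcal B}\dim(V_j\cap V_{\mathcal A})-4\dim(V_{\mathcal J}\cap V_{\mathcal A})-3\chi(\mathcal B,\mathcal A)\Big]\\&+\mathbb E\big[4z(\mathcal J)-z(\mathcal B)-z(\mathcal B\setminus S)\big].\end{aligned}$$
By (13)–(15), the first expectation on the right is at least $-\mathcal O^*(\omega)$, because the two main terms $2\tau^2\operatorname{tr}Y^2$ cancel.

The space $V_{\mathcal A\cap S}\cap V_{\mathcal J}$ contains $\sum_{i\in\mathcal A\cap S}(V_i\cap V_{\mathcal J})$. So (14) and (15) give $4\mathbb Ez(\mathcal J)\ge2\tau^2\operatorname{tr}(Y_SY)-\mathcal O^*(\omega)$. Bounding the last two terms by (13), we get
$$\mathbb Ez(\mathcal B\cap S)\ge\tau^2\operatorname{tr}\big(Y_S(2Y-Y-(Y-Y_S))\big)-\mathcal O^*(\omega)=\tau^2\|Y_S\|_F^2-\mathcal O^*(\omega). \tag{16}$$

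On the other hand, $\sum_{i\in T}d_i-\varphi_0(T)$ is nonnegative and nondecreasing in $T$. Hence any sets $T,T'\subseteq S$ satisfy
$$\dim(V_T\cap V_{T'})\le\sum_{i\in T\cap T'}d_i+\sum_{i\in S}d_i-\varphi_0(S).$$
It follows that
$$\mathbb Ez(\mathcal B\cap S)\le\tau^2\sum_{i\in S}w_i^2d_i+\sum_{i\in S}d_i-\varphi_0(S). \tag{17}$$
Finally, $d_i-\operatorname{tr}Q_i^2\le2(d_i-\operatorname{tr}Q_i)$ and $\sum_i(d_i-\operatorname{tr}Q_i)\lesssim\mathcal D(0)\lesssim\omega$. Comparing (16) with (17) gives (9). $\square$

We now describe the algorithm. The use of a semidefinite program for the cases where the first rounding is tight follows [8]. Rounding by random projection and truncation is standard [4]. Let $C_1$ be a sufficiently large absolute integer, and set
$$\tau=\kappa^{-C_1},\qquad\varepsilon=\tau^6,\qquad\delta=\varepsilon^6,\qquad\eta=\rho^2/8,\qquad\ell=2\sqrt{\log(1/\tau)}.$$

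1. Apply Lemma 3.2 to $\mathcal P$, obtaining $\mathbf x$ and $(Q_i^0)$. Record $\mathbf x$ and $\pi(\mathbf x)$ as candidates.

2. Let $G=\{i:\operatorname{dist}(x_i,\Gamma)\le\varepsilon\}$, $G_1=\{i\in G:x_i>3/4\}$ and $G_0=G\setminus G_1$. With $w_i=y(x_i)/\lambda$, put $Q_i=\min(1,x_i/w_i)Q_i^0$ for $i\in G$, and $Q_i=0$ otherwise. Let $X=\sum_ix_iQ_i$.

3. For each of $\mathbf b=\mathbf 1$ and $\mathbf b=-\mathbf 1_{G_1}$, consider
$$\mathcal P_{\mathbf b}=\Big\{\mathbf z\in\mathcal P:\sum_ib_i(z_i-x_i)\operatorname{tr}Q_i\ge\tau^3\operatorname{tr}X\Big\}.$$
If it is nonempty, obtain $\mathbf z\in\mathcal P_{\mathbf b}$ from Lemma 3.2 and record $\pi(\mathbf x+\eta(\mathbf z-\mathbf x))$.

4. Minimize $\sum_{i,j\in G_0}Z_{ij}\operatorname{tr}(Q_iQ_j)$ over $Z\succeq0$ with $\rho^2/16\le Z_{ii}\le1$. Let $\boldsymbol\xi$ be $Z^{1/2}$ times a vector of independent uniform signs. Put $u_i=\xi_i/\ell$ if $i\in G_0$ and $|\xi_i|\le\ell$, and $u_i=0$ otherwise. Replace $\mathbf u$ by $-\mathbf u$ if $\sum_iu_i>0$. Record $\pi(\mathbf x+\eta\mathbf u)$.

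5. Apply pipage rounding to every candidate, and return a set of largest rank.

Since $x_i\ge\rho/4$ on $G$ and $x_i\le3/4$ on $G_0$, all the candidates belong to $\mathcal P$.

We have $1/\delta\le(2s)^{36C_1}$, so the running time is polynomial. The steps are described in exact arithmetic. The real numbers involved can be computed to any inverse-polynomial accuracy, and the estimates below tolerate errors of order $\delta r$.

**Theorem 5.2 (Rounding beyond the barrier).** *There is an absolute constant $C$ such that, for all rational observation matrices and all $1\le n<s$, this randomized polynomial-time algorithm returns a set $\hat S$ with $|\hat S|\le n$ and*
$$\mathbb E\,\varphi_0(\hat S)\ge\Big(\beta(\rho)+\big(\rho(1-\rho)\big)^C\Big)\max_{|S|\le n}\varphi_0(S),\qquad\rho=\frac ns.$$

**Proof.** We take $C=36C_1$, so that the claimed factor is $\beta+\delta$. By Lemma 2.1, it suffices to derive a contradiction from the assumption that $F_0$ has expectation at most $(\beta+\delta)r$ at every candidate. The constants hidden in $\lesssim$ do not depend on $C_1$.

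*The first solution is close to $\Gamma$.* We have $\Delta(\mathbf x)\le2\delta r$ and $R(\mathbf x)\le(1+2\delta)r$. Proposition 4.2 gives
$$\operatorname{rank}X\le\varphi_0(\operatorname{supp}\mathbf x)\le r+\mathcal O^*(\delta r),\qquad\sum_{i\notin G}x_i\operatorname{tr}Q_i^0\lesssim\frac{\sqrt\delta\,r}{\varepsilon^2}=\varepsilon r.$$
Since $y(t)=\lambda t$ on $\Gamma$, we have $|w_i-x_i|\lesssim\varepsilon$ on $G$. Put $Y=\sum_iw_iQ_i$. Then $X\preceq I$, $Y\preceq I$, and
$$\operatorname{tr}X,\quad\operatorname{tr}Y,\quad\operatorname{rank}X\quad\text{are all equal to }r+\mathcal O^*(\varepsilon r). \tag{18}$$

Write $Q(\mathbf v)=\sum_iv_iQ_i$ and $\|\mathbf v\|_Q^2=\sum_iv_i^2\operatorname{tr}Q_i$. From $\sum_iQ_i\preceq(4/\rho)X$ and $\operatorname{tr}(Q_iQ_j)\ge0$, we obtain
$$\sum_i\operatorname{tr}Q_i\lesssim r,\qquad\|Q(\mathbf v)\|_F^2\le\sum_{i,j}v_i^2\operatorname{tr}(Q_iQ_j)\lesssim\|\mathbf v\|_Q^2. \tag{19}$$

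*Moving away from $\mathbf x$ creates an excess.* Let $\mathbf x'\in\mathcal P$ satisfy $\|\mathbf x'-\mathbf x\|_\infty\le\eta$. The two points of $\Gamma$ are at least $\rho^2/2$ apart. So for $i\in G$,
$$\operatorname{dist}(x_i',\Gamma)\ge|x_i'-x_i|-\varepsilon,\qquad x_i/2\le x_i'\le2x_i .$$
Proposition 4.2(ii), applied to $\mathbf x'$ and $(Q_i/2)$, yields
$$\|\mathbf x'-\mathbf x\|_Q^2\lesssim\varepsilon^2r+\sqrt{r\,\Delta(\mathbf x')}. \tag{20}$$

*The optimum lies in neither polytope of step 3.* Suppose $\mathbf 1_O\in\mathcal P_{\mathbf b}$. By Lemma 3.2 and concavity, $\mathbf x'=\mathbf x+\eta(\mathbf z-\mathbf x)$ satisfies $R(\mathbf x')\ge(1-\delta)r$. Hence $\Delta(\mathbf x')\le2\delta r$. The Cauchy–Schwarz inequality and (20) give
$$(\eta\tau^3\operatorname{tr}X)^2\le\Big(\sum_i\operatorname{tr}Q_i\Big)\|\mathbf x'-\mathbf x\|_Q^2\lesssim\tau^{12}r^2.$$
This is false for large $C_1$.

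Put $\mathbf v=\mathbf 1_O-\mathbf x$, and let $\mathbf v^0,\mathbf v^1$ be its restrictions to $G_0,G_1$. We have $x_i\ge1-\varepsilon$ on $G_1$. The two violated constraints therefore give
$$\operatorname{tr}Q(\mathbf 1_O)\le(1+\tau^3)\operatorname{tr}X,\qquad\|\mathbf v^1\|_Q^2\lesssim\tau^3r. \tag{21}$$

*The semidefinite program has a small value.* Apply Proposition 5.1 to $S=O$. By (18), $\Delta'\lesssim\varepsilon r$, so $\omega\lesssim\tau^3r$. Together with (21), this shows
$$\operatorname{tr}Q(\mathbf 1_O)=r+\mathcal O^*(\tau^3r),\qquad\sum_{i,j\in O,\ i\ne j}\operatorname{tr}(Q_iQ_j)\lesssim\tau r.$$
Let $P$ project onto the range of $X$, which contains the range of every $Q_i$. Using $\operatorname{tr}Q_i^2\le\operatorname{tr}Q_i$ and (18), we find
$$\|Q(\mathbf 1_O)-P\|_F^2=\|Q(\mathbf 1_O)\|_F^2-2\operatorname{tr}Q(\mathbf 1_O)+\operatorname{rank}X\lesssim\tau r,$$
$$\|X-P\|_F^2\le\operatorname{rank}X-\operatorname{tr}X\lesssim\varepsilon r.$$
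Thus $\|Q(\mathbf v)\|_F^2\lesssim\tau r$. By (19) and (21), also $\|Q(\mathbf v^0)\|_F^2\lesssim\tau r$.

On $G_0$ we have $\rho/4\le|v_i|\le1$. So $\mathbf v^0(\mathbf v^0)^T$ is feasible in step 4, and consequently
$$\mathbb E\|Q(\boldsymbol\xi)\|_F^2\lesssim\tau r. \tag{22}$$

*The set $G_0$ carries substantial weight.* By monotonicity and Lemma 2.2 with $S_2=\emptyset$,
$$(\beta+\delta)r\ge F_0(\mathbf x)\ge(1-\varepsilon)\varphi_0(G_1)\ge(1-\varepsilon)\sum_{i\in G_1}x_i\operatorname{tr}Q_i.$$
With (18), this gives $\sum_{i\in G_0}\operatorname{tr}Q_i\ge\sigma r-\mathcal O^*(\varepsilon r)\ge\sigma r/2$.

*Conclusion.* Hoeffding's inequality gives $\mathbb P(|\xi_i|>\ell)\le2\tau^2$. Since $\mathbb E\xi_i^4\le3$, we have $\mathbb E[\xi_i^2\mathbf 1_{|\xi_i|>\ell}]\le3\tau$. Hence, using (19) and (22),
$$\mathbb E\|Q(\mathbf u)\|_F^2\lesssim\tau r,\qquad\mathbb E\|\mathbf u\|_Q^2\ge\frac1{\ell^2}\Big(\frac{\rho^2}{16}-3\tau\Big)\frac{\sigma r}2. \tag{23}$$
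Let $\mathbf x'=\mathbf x+\eta\mathbf u$. The range of $Q(\mathbf u)$ lies in that of $X$, so (5) gives
$$R(\mathbf x')\ge\operatorname{tr}X-\sqrt{\operatorname{rank}X}\,\|Q(\mathbf u)\|_F.$$
It follows that $\mathbb E\Delta(\mathbf x')\lesssim\sqrt\tau\,r$. By (20) and Jensen's inequality, $\mathbb E\|\mathbf u\|_Q^2\lesssim\tau^{1/4}r$. Comparing with (23), we get
$$1\lesssim\tau^{1/4}\log(1/\tau).$$
This is false for $\tau=\kappa^{-C_1}$ with $C_1$ large enough. $\square$

**Remark 5.3.** By Theorem 2.4, no polynomial-time algorithm that evaluates an arbitrary nondecreasing submodular function can have the guarantee of Theorem 5.2, at any fixed rational $\rho\in(0,1)$.

The margin must vanish as $\rho\to1$. It must also vanish as $\rho\to0$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$: indeed $\beta(\rho)\to1-1/e$, and Feige's hard coverage instances [5] can be padded with zero matrices. We have not optimized $C$, and we do not determine the best possible margin. In particular, our proof does not reach the value $0.7533$ known for diagonal matrices at $\rho=1/2$ [8].
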